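# Can a User Learn What Her Followers Want Without Revealing What She Wants?

Claude

*Autonomous unpublished manuscript*

## Abstract

A social media user learns in public: anyone can see her posts and the feedback they receive. Can an observer who does not know her learning algorithm work out whose feedback she values, and by how much?

We show that the answer is decided by the second-order term of her regret. Our model includes bandits with vector feedback and finite Markov decision processes with positive transition probabilities. Suppose the user obeys a standard gap-dependent bound and her regret exceeds the optimal logarithmic term by $O(r(\log T))$. On nondegenerate instances, the optimal error for recovering her entire utility function from one trajectory is of order
$$\Big(\int_1^{\log T}\frac{dL}{r(L)^2}\Big)^{-1/2}.$$
One estimator attains this rate against all such learners, and one learner prevents every estimator from improving on it. Concealment is therefore possible exactly when the integral converges. An excess regret of $\sqrt{\log T\log\log T}$ forces the user to reveal her utility, while $\sqrt{\log T}(\log\log T)^{0.51}$ lets her hide it.

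## 1 Introduction

Politicians, brands and ordinary people adjust what they post to the reactions they receive. De, Singla, Upadhyay and Gomez-Rodriguez [4] modeled such a user as a bandit learner whose private utility combines weighted feedback from her followers with her own taste for each topic. They bounded her regret, and they estimated her weights by fitting a model of her decision rule.

An observer rarely knows that rule. Moreover, a user who has finished learning nearly always posts on one topic, which says little about her utility. The same obstacle arises in inverse reinforcement learning, where Russell [19] asked whether rewards can be determined by watching an agent while it learns. This raises two questions:

(i) Can a user's utility be recovered if all we know about her algorithm is that it learns well?

(ii) How much regret must she accept to prevent this?

### 1.1 Overview of our Approach

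To rule out an inferior topic, a learner must raise a certain log-likelihood ratio to about $\log t$ by time $t$. To have nearly optimal regret, she cannot raise it much further. This ratio is linear in the observed feedback, with coefficients that encode her utility. Every efficient learner therefore produces the same regression equation, up to an error controlled by her excess regret.

Let the excess regret be $O(r(\log T))$, and put $J(T)=\int_1^{\log T}r(L)^{-2}dL$. Under the assumptions of Section 2 we prove the following.

**I.** An estimator that does not know the algorithm recovers the utility with error $O_P(J(T)^{-1/2})$ (Theorems 4 and 5). This applies to the posterior sampling user of [4] (Proposition 2).

**II.** An explicit learner makes this rate unimprovable, even for an observer who knows her algorithm and her followers' preferences (Theorem 6). If $J$ is bounded, her infinite trajectory cannot rule out any set of follower weights (Theorem 3).

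| Excess regret | Optimal estimation error |
|---|---|
| $\log\log T$ | $\log\log T/\sqrt{\log T}$ |
| $(\log T)^\sigma$, $0<\sigma<1/2$ | $(\log T)^{\sigma-1/2}$ |
| $\sqrt{\log T}$ | $(\log\log T)^{-1/2}$ |
| $\sqrt{\log T\log\log T}$ | $(\log\log\log T)^{-1/2}$ |
| $\sqrt{\log T}(\log\log T)^{1/2+\epsilon}$ | no consistent estimator |

Two topics suffice, however many followers there are. We also allow nonlinear utilities and an audience influenced by the posts, two extensions proposed in [4].

### 1.2 Related Work

**Learning from a learner.** An optimal policy does not identify a reward function [14]. Jacq et al. [10] obtain more information by assuming a particular update rule. The closest positive result is that of Guo et al. [8], who recover bandit reward gaps at the optimal rate from known UCB and elimination algorithms. They also discuss why order-optimal regret and play counts are insufficient. Petriconi et al. [15] recover beliefs within a family of sampling rules. Abdel Sadek et al. [1] show that sublinear regret alone guarantees no information beyond optimal actions. In [1, 8, 15], the observer does not see the feedback. Here, as in [4], feedback is public and its value to the user is private. The idea that uncertainty exposes preferences also appears in [13].

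**Multi-armed bandits and reinforcement learning.** The optimal logarithmic term and the change-of-measure method are due to Lai and Robbins [12] and Burnetas and Katehakis [3]. Second-order bounds appear in [7, 9], and our soundness condition is modeled on the uniformity assumption of [7]. Fan and Glynn [6] analyze the $\sqrt{\log T}$ fluctuations of particular algorithms. We show that efficiency forces such fluctuations and that they identify the utility. Proposition 2 builds on [2, 18].

**Private learning.** Tsitsiklis et al. [20] study the cost of hiding the target of a sequential search. Our learner hides her objective. The integral test is analogous to Kakutani's dichotomy [11], and the concealment proof uses his tool, the Hellinger affinity.

## 2 Feedback model with a responsive audience

### 2.1 Problem Setting

At each time, the audience is in a state $s$ from a finite set, and the user posts on one of $K\ge2$ topics $c$. We say that she *plays* the pair $i=(s,c)$. The outcome consists of the next state and a reaction from each follower, taken from a finite set. Given $i$, these components are independent of each other and of the past. The initial state is fixed.

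Encode the outcome as $X\in\{0,1\}^D$, with one one-hot block per component. Its mean $q_i$ lies in the set $\mathcal P$ of vectors whose blocks are strictly positive probability vectors. The user does not know $Q=(q_i)$.

Let $V\subset\mathbb R^D$ consist of the vectors whose blocks each sum to zero. Write $d=\dim V\ge1$, and let $\Pi$ be the orthogonal projection onto $V$. The span of $\mathcal P$ has dimension $d+1$. Let $N_i(t)$ count the plays of $i$ up to time $t$, and let $S_i(t)$ be the sum of their outcomes.

The user's utility is $a\cdot X+z_i$, where the state block of $a$ is zero. Positive affine transformations do not change her preferences. We therefore normalize $\theta=(a,z)$ by $a\in V$, $\sum_i z_i=0$ and $|\theta|=1$. There are three main special cases.

- One state and binary reactions give the model of [4] in which the user sees only feedback on her own posts.
- Treating the audience as a single follower allows arbitrary utilities of arbitrarily correlated reactions.
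- With no followers, we obtain a Markov decision process with private reward $z_{sc}$ and unknown transitions.

A *strategy* is a randomized rule that may depend on $\theta$ and the past, but not on $Q$ or the horizon. The observer sees the pairs and their outcomes.

### 2.2 Regret and Efficiency

Let $g$ be the optimal gain and $h$ the bias, normalized to sum to zero. Let $w\in V$ be $a$ with its state block replaced by $h$. The Bellman equation reads
$$g+h(s)=\max_c\{z_{sc}+w\cdot q_{sc}\}.$$
Put $b_{sc}=g+h(s)-z_{sc}$ and $\Delta_i=b_i-w\cdot q_i$. The regret is $R(T)=\sum_i\Delta_i\mathbb EN_i(T)$. Up to $O(1)$, this is $Tg$ minus the expected total utility.

We identify a policy with its set of pairs. Call $(\theta,Q)$ *regular* if the optimal policy $\pi$ is unique and $b_i<\max_Xw\cdot X$ for every $i\notin\pi$. The latter condition says that each inferior pair would be worth playing if its outcomes were good enough. Regular instances form an open set.

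Write $\mathrm{KL}(q,p)=\sum_jq_j\log(q_j/p_j)$ and
$$f(q;w,b)=\min\{\mathrm{KL}(q,p):p\in\mathcal P,\ w\cdot p\ge b\}.$$
At a regular instance, let $p_i$ attain $I_i=f(q_i;w,b_i)$ for $i\notin\pi$. Define $\ell_i=\log(q_i/p_i)$ coordinatewise, so that $\ell_i\cdot q_i=I_i$. The optimal regret coefficient is $R^*=\sum_{i\notin\pi}\Delta_i/I_i$.

A *budget* is a nondecreasing function $r:[1,\infty)\to[1,\infty)$ with $r(L)\ge\log L$ and $r(2L)/r(L)\to2^\sigma$ for some $\sigma\in[0,1)$.

**Definition.** A strategy is *sound* if for every $\kappa>0$ there is $C$ such that
$$\mathbb EN_i(T)\le C(\log T+1/\Delta_i)^C$$
whenever all entries of $Q$ are at least $\kappa$, $\Delta_i>0$ and $T\ge3$. It is *$r$-efficient* at a regular instance if
$$R(T)\le R^*\log T+O(r(\log T)),$$
where the implied constant may depend on the instance.

Soundness is weaker than the familiar bound $C\log T/\Delta_i^2$.

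## 3 Maximizing and concealing utility

### 3.1 Efficient Strategies

All efficient strategies share the following signature (proven in Appendix A.1).

**Lemma 1.** *Fix a sound strategy, a regular instance and $i\notin\pi$, and write $L=\log T$.*

*(a) $\mathbb EN_i(T)\ge L/I_i-O(\log L)$. Moreover, for some $\eta>0$, with probability $1-O(T^{-\eta})$ we have $N_i(T)\ge\eta L$ and $N_j(T)\ge\eta T$ for all $j\in\pi$.*

*(b) If the strategy is $r$-efficient, then*
$$\mathbb E\,|\ell_i\cdot S_i(T)-\log T|=O(r(\log T)).\tag{1}$$

Posterior sampling satisfies these hypotheses with the smallest budget (proven in Appendix A.2).

**Proposition 2.** *With one state, posterior sampling with fixed independent Dirichlet priors, including Beta priors, is sound. At every regular instance its regret is $R^*\log T+O(\log\log T)$.*

### 3.2 A Concealing Strategy

Fix $Q$. Call two regular utilities *twins* if they have the same optimal policy and the same numbers $I_i$. Efficient twins have the same play counts to first order.

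Every unit vector $w\in V$ gives a twin. Set $b_i=w\cdot q_i$ for $i\in\pi$, and solve $f(q_i;w,b_i)=I_i$ for the other $b_i$. Read $a$ and $h$ from $w$, put $z_{sc}=h(s)-b_{sc}$, and normalize. By Lemma 9,
$$(\theta,Q)\longmapsto\big(w/|w|,\ (I_i)_{i\notin\pi},\ Q\big)\tag{2}$$
is a diffeomorphism from the regular instances with policy $\pi$ onto the product of the unit sphere of $V$, an open positive orthant and the set of all $Q$. Thus first-order behavior places no restriction on the follower weights.

Let $L_k=2^k$, $t_k=\lceil e^{L_k}\rceil$ and $r_k=r(L_k)$. Let $\hat Q$ be the current add-one estimate of $Q$, that is, its posterior mean under the uniform prior. Fix a smooth function $\phi$ supported in the unit ball of $\mathbb R\times V$, with $\int\phi^2=1$.

**Algorithm 1.** Post uniformly at random until $t_1$. In stage $k\ge1$, which consists of the times $t_k<t\le t_{k+1}$, proceed as follows.

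1. **Check.** If $(\theta,\hat Q)$ is not regular, or a pair in its optimal policy $\hat\pi$ has fewer than $\sqrt{t_k}$ plays, go to Step 4. Otherwise freeze $\hat Q$, $\hat\pi$ and the associated $\hat w,\hat b_i,\hat I_i,\hat\ell_i$ for Steps 2 and 3.
2. **Perturb.** For each $i\notin\hat\pi$, independently draw $(\zeta_i^0,\zeta_i)$ with density $\phi^2$. Set
$$F_i=\hat I_i+\frac{r_k}{L_k}\zeta_i^0,\qquad G_i=\Pi\hat\ell_i+\frac{r_k}{\sqrt{L_k}}\zeta_i.$$
3. **Monitor.** At time $t$, with $n=N_i(t-1)$, $S=S_i(t-1)$ and $y=S-n\hat q_i$, define
$$\mathrm{Ev}_i=nF_i+G_i\cdot y-\frac{r_k}{L_k}n-\frac{r_k}{\sqrt{L_k}}|y|.$$
If a pair $i\notin\hat\pi$ at the current state has $\mathrm{Ev}_i<\log(tL_k^2)+(D+2)\log(n+2)$, select the first such pair and call this a *probe*. Otherwise follow $\hat\pi$. After $L_k^2$ probes in the stage, go to Step 4.
4. **Fall back.** For the rest of the stage run successive elimination [5], starting with all pairs. Round $j\ge1$ lasts $4^jL_k^3$ steps and selects uniformly among the surviving topics at the current state. At its end, use the current $\hat Q$ to compute the gaps of the problem restricted to surviving pairs. Delete pairs whose gap exceeds $2^{-j}$.

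At every time $t$, override the selection by a uniformly random topic with probability $(t+1)^{-2}$.

Since the noise is bounded,
$$0\le\hat\ell_i\cdot S-\mathrm{Ev}_i\le2r_k\big(n/L_k+|y|/\sqrt{L_k}\big).\tag{3}$$

### 3.3 Analysis

In a typical stage, twins differ only in Step 2, which leaks information of order $L_k/r_k^2$. These quantities sum to order $J(T)$. Let $P_\theta$ be the law of the trajectory of Algorithm 1 at $Q$, and let $P_\theta^T$ be its restriction to the first $T$ steps. We have the following result (proven in Appendix A.3).

**Theorem 3.** *Let $r$ be any budget.*

*(a) Algorithm 1 is sound, and it is $r$-efficient at every regular instance.*

*(b) If $J(\infty)<\infty$, then $P_\theta$ and $P_{\theta'}$ are mutually absolutely continuous for all twins $\theta,\theta'$.*

*(c) For almost every $\theta$ and every $Q$ with $(\theta,Q)$ regular, twins $\theta_T$ with $|\theta_T-\theta|=o(J(T)^{-1/2})$ satisfy $\mathrm{TV}(P_\theta^T,P_{\theta_T}^T)\to0$.*

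## 4 Utility estimation from an unknown strategy

### 4.1 Parameter Estimation

The utility is determined by $\pi$, $Q$ and the vectors $\Pi\ell_i$. Indeed, Lemma 9 gives
$$p_i\propto q_ie^{-\Pi\ell_i}\ \text{within each block},\qquad w\propto-\Pi(q_i/p_i),\qquad z_{sc}-g=h(s)-w\cdot p_{sc}.\tag{4}$$
The second relation holds with a positive factor for any fixed $i\notin\pi$. In the third we put $p_i=q_i$ for $i\in\pi$. After normalization, (4) is a smooth formula for $\theta$ near the true inputs.

We estimate $\pi$ by the most played topic in each state, and $Q$ by $\hat Q$. To estimate $\Pi\ell_i$, let $T_j=\lceil T^{j/(d+1)}\rceil$ and solve
$$\beta\cdot S_i(T_j)=\log T_j,\qquad j=1,\dots,d+1,\tag{5}$$
for $\beta$ in the span of $\mathcal P$. Substituting $\Pi\beta$ in (4) gives $\hat\theta_T$. If a step is undefined, output a fixed utility.

**Theorem 4.** *At every regular instance, against every sound strategy that is $r$-efficient there, this estimator satisfies*
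$$|\hat\theta_T-\theta|=O_P\big(r(\log T)/\sqrt{\log T}\big).$$

This estimator does not use $r$. For $\sigma<1/2$, its rate is of order $J(T)^{-1/2}$.

For $\sigma=1/2$ we pool many time scales. Let $t_m\le T<t_{m+1}$, and abbreviate $N_k=N_i(t_k)$ and $S_k=S_i(t_k)$. Put
$$Z_k=\frac{S_k-(N_k/N_m)S_m}{r_k},\qquad Y_k=\frac{L_k-(N_k/N_m)L_m}{r_k}.$$
In place of (5), choose $\beta\in V$ minimizing the convex function
$$\Phi(\beta)=\sum_{k\le m}\rho(\beta\cdot Z_k-Y_k),\qquad\rho(x)=\sqrt{1+x^2}.\tag{6}$$

**Theorem 5.** *Fix $\theta$ and a sound strategy. Draw $Q$ from any Lebesgue density under which, almost surely, the instance is regular and the strategy is $r$-efficient. Use (6) if $\sigma=1/2$ and (5) otherwise. Under the joint law of $Q$ and the trajectory,*
$$|\hat\theta_T-\theta|=O_P(J(T)^{-1/2}).$$

Both theorems are proven in Appendix A.4. The user controls the errors in (1), and would like to correlate them with the fluctuations of her feedback. She cannot do so because she does not know the true means.

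Combining these results with Theorem 3 gives our main theorem (proven in Appendix A.5).

**Theorem 6.** *Let $d\ge2$, let $r$ be any budget, and draw $(\theta,Q)$ from any density on the regular instances.*

*(a) Against every measurable family of sound, $r$-efficient strategies indexed by $\theta$, the estimator of Theorem 5 has error $O_P(J(T)^{-1/2})$.*

*(b) Against Algorithm 1, no estimator has error $o_P(J(T)^{-1/2})$, even if it is given $Q$, the algorithm and the density.*

*In particular, a sound, $r$-efficient user can prevent consistent estimation if and only if $\int_1^\infty r(L)^{-2}dL<\infty$.*

### 4.2 Testing Whether a Follower Matters

The user ignores follower $v$ exactly when the block $a_v$ is zero. Deciding this is the testing problem raised in [4].

**Corollary 7.** *In the setting of Theorem 5 with $J(\infty)=\infty$, the test that rejects $a_v=0$ when $|\hat a_v|>J(T)^{-1/4}$ has error probability tending to zero.*

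*Suppose instead that $J(\infty)<\infty$ and some block other than $v$ has at least two entries. Every regular utility with $a_v\ne0$ then has a twin with $a_v=0$, and under Algorithm 1 no test is consistent at both.*

*Proof.* The first claim follows from Theorem 5. For the second, choose a unit vector $w$ with block $v$ zero in (2), and apply Theorem 3(b). ∎

## 5 Conclusions

Efficient learning identifies a utility function without any model of the learning rule, and an integral test gives the regret needed to prevent this.

The results are asymptotic for fixed dimension, and the rates are logarithmic or slower. They concern regular instances with positive outcome probabilities. For $\sigma=1/2$, the sharp upper bound averages over $Q$, and we do not claim it at each $Q$. It would be interesting to treat communicating decision processes, and users who also see the feedback given to others.

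## References

[1] K. Abdel Sadek, M. Bedaywi, R. Gould, S. Russell. Learning the preferences of a learning agent. arXiv:2605.09217, 2026.

[2] S. Agrawal, N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.

[3] A. Burnetas, M. Katehakis. Optimal adaptive policies for Markov decision processes. *Math. Oper. Res.*, 1997.

[4] A. De, A. Singla, U. Upadhyay, M. Gomez-Rodriguez. Can a user anticipate what her followers want? arXiv:1909.00440, 2019.

[5] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[6] L. Fan, P. Glynn. The typical behavior of bandit algorithms. Preprint, 2022.

[7] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.*, 2019.

[8] W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar, A. Pananjady. Learning from an exploring demonstrator: optimal reward estimation for bandits. *AISTATS*, 2022.

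[9] J. Honda, A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*, 2015.

[10] A. Jacq, M. Geist, A. Paiva, O. Pietquin. Learning from a learner. *ICML*, 2019.

[11] S. Kakutani. On equivalence of infinite product measures. *Ann. of Math.*, 1948.

[12] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.

[13] C. Laidlaw, S. Russell. Uncertain decisions facilitate better preference learning. *NeurIPS*, 2021.

[14] A. Ng, S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.

[15] M. Petriconi, N. Menet, C. Vernade. Learning from a bandit learner. arXiv:2610.26103, 2026.

[16] D. Pollard. Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 1991.

[17] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[18] C. Riou, J. Honda. Bandit algorithms based on Thompson sampling for bounded reward distributions. *ALT*, 2020.

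[19] S. Russell. Learning agents for uncertain environments. *COLT*, 1998.

[20] J. Tsitsiklis, K. Xu, Z. Xu. Private sequential learning. *Oper. Res.*, 2021.

## A Appendix

**Preliminaries.** The constant $C$ may change between occurrences and may always depend on the dimensions. Generate the outcomes of each pair from an i.i.d. sequence with partial sums $S_{i,n}$. Put $M_{i,n}=S_{i,n}-nq_i$ and $M_i(t)=M_{i,N_i(t)}$.

We use the method of types: $S_{i,n}$ takes at most $(n+1)^D$ values, and each value $S$ has probability at most $e^{-n\mathrm{KL}(S/n,q_i)}$.

Write $\gamma_k=\sqrt{L_k}/r_k$ and $J_m=\sum_{k\le m}\gamma_k^2$. The budget conditions imply $r(L)=L^{\sigma+o(1)}$ and $J_m\asymp J(T)$ for $t_m\le T\le t_{m+1}$.

### A.1 Proof of Lemma 1

Let $Q'$ be $Q$ with row $i$ replaced by $p'=p_i+Aw/L$, where $A$ is a constant. There is $\kappa>0$, independent of $A$, such that both matrices have entries at least $\kappa$ for large $L$.

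Under $Q'$, the policy $\pi$ still has gain $g$. By Lemma 8, switching to $i$ at its state increases the gain by at least $\kappa A|w|^2/L$. Choose $A$ so that this is at least $1/L$. Applying Lemma 8 with the Bellman solution of $Q'$, some pair of $\pi$ has gap at least $1/L$ under $Q'$.

Let $E$ be the event that every pair of $\pi$ has at least $\kappa T/4$ plays. Each state has at least $\kappa T/2$ visits, except with exponentially small probability. Soundness and Markov's inequality therefore give
$$\mathbb P_Q(E^c)+\mathbb P_{Q'}(E)\le CL^C/T.$$

The log-likelihood ratio of the two trajectory laws is $\Lambda=\log(q_i/p')\cdot S_i(T)$. For $y\ge0$,
$$\mathbb P_Q(\Lambda\le L-y)\le\min\{\mathbb P_Q(E^c)+e^{L-y}\mathbb P_{Q'}(E),\ e^{L-y}\}\le CL^Ce^{-y/2}.\tag{7}$$
Here we use the first bound for $y\le2L$ and the second otherwise. Integrating gives $\mathbb E(L-\Lambda)^+=O(\log L)$. Since $|\Lambda-\ell_i\cdot S_i(T)|\le CN_i(T)/L$,
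$$\mathbb E(L-\ell_i\cdot S_i(T))^+\le C\log L+C\,\mathbb EN_i(T)/L.\tag{8}$$

Wald's identity gives $\mathbb E[\ell_i\cdot S_i(T)]=I_i\mathbb EN_i(T)$. With (8), this proves the expectation bound in (a). The probability bounds follow from the estimate for $E^c$, and from (7) with $y=L/2$ and $\Lambda\le CN_i(T)$.

For (b), combine efficiency with (a) for all other inferior pairs. This gives $I_i\mathbb EN_i(T)\le L+O(r(L))$. Now apply $|x|=x+2(-x)^+$, Wald's identity and (8). ∎

### A.2 Proof of Proposition 2

After $n$ outcomes with empirical mean $\bar q$, the posterior is proportional to the prior times $e^{-n\mathrm{KL}(\bar q,p)}$. For $n=0$, take $\bar q$ to be the true mean.

Let $p^0$ lie in the closure of $\mathcal P$, and let $0<\epsilon\le1/(n+2)$. The set $(1-\epsilon)p^0+\epsilon\mathcal P$ has prior mass at least $\epsilon^C$, because a fixed fraction of its volume has all coordinates at least $\epsilon/C$. On this set, $n\mathrm{KL}(\bar q,p)\le n\mathrm{KL}(\bar q,p^0)+C$. Taking $p^0=\bar q$ shows that the normalizing constant lies in $[(n+2)^{-C},1]$. Thus, for every Borel set $B$,
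$$\mathrm{Post}(B)\le(n+2)^C\sup_{p\in B}e^{-n\mathrm{KL}(\bar q,p)},\qquad \mathrm{Post}\big((1-\epsilon)p^0+\epsilon\mathcal P\big)\ge\epsilon^Ce^{-n\mathrm{KL}(\bar q,p^0)}.\tag{9}$$

Let topic 1 be optimal, with mean utility $\mu$. Fix a topic $c$ with gap $\Delta>0$, noting that $\Delta\le C$. Let $\tilde\mu_j$ be the sampled utility of topic $j$, and let $\Gamma_{j,n}(y)$ be the posterior probability that $\tilde\mu_j>y$ after $n$ outcomes. Put $y=\mu-\Delta/2$.

**Plays with $\tilde\mu_c\le y$.** As in [2], independence of the samples shows that the conditional probability of such a play is at most $1/\Gamma_{1,n}(y)-1$ times that of playing topic 1, where $n$ is topic 1's current count. Their expected number is therefore at most $\sum_n\mathbb E[1/\Gamma_{1,n}(y)-1]$.

Take $\eta=\Delta/C$ small enough, $p^0=(1-\eta)q_1+\eta\bar q$ and $\epsilon=\eta/(n+2)$. Convexity and (9) give
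$$\Gamma_{1,n}(y)\ge\epsilon^Ce^{-n(1-\eta)\mathrm{KL}(\bar q,q_1)}.$$
By the method of types,
$$\mathbb E[1/\Gamma_{1,n}(y)-1]\le\epsilon^{-C}\max_{\bar q}e^{-n\eta\mathrm{KL}(\bar q,q_1)}(1-\Gamma_{1,n}(y))\le\epsilon^{-C}e^{-n\Delta^3/C}.$$
For the last step, apply Pinsker's inequality to the exponential if $|\bar q-q_1|>\Delta/C$, and to the first bound in (9) otherwise. The sum over $n$ is at most $C(1+1/\Delta)^C$.

**Plays with $\tilde\mu_c>y$.** For any level $x$, the number of plays up to $T$ with $\tilde\mu_c>x$ is at most
$$\#\{n:\Gamma_{c,n}(x)>1/T\}+\zeta,\qquad\mathbb E\zeta\le1.\tag{10}$$
By (9) and Hoeffding's inequality, $\Gamma_{c,n}(y)\le(n+2)^Ce^{-n\Delta^2/C}$ except with probability $Ce^{-n\Delta^2/C}$. At level $y$, the count is therefore at most
$$C\Delta^{-3}\log T+\zeta',\qquad\zeta'\ge0,\quad\mathbb E\zeta'\le C\Delta^{-2}.\tag{11}$$
This proves soundness, and also $\mathbb EN_c(T)=O(\log T)$ at each instance.

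**Second-order bound.** Fix a regular instance. Put $L=\log T$ and $y'=\mu-1/L$. Lemma 9 and (9) give
$$\Gamma_{c,n}(y')\le(n+2)^C\exp(-\ell_c\cdot S_{c,n}+Cn/L).$$
Since $\log(n+2)\le\log L+(n+2)/L$, the condition $\Gamma_{c,n}(y')>1/T$ implies $\ell_c\cdot S_{c,n}-Cn/L\le L+C\log L$. By (10) and Lemma 10, plays with $\tilde\mu_c>y'$ have expected number at most $L/I_c+O(\log L)$.

It remains to count plays with $y<\tilde\mu_c\le y'$. Each requires $\tilde\mu_1\le y'$. Once topic 1 has $L^4$ plays, (9) and Hoeffding's inequality bound their expected number by
$$T\sum_{n\ge L^4}(n+2)^Ce^{-n/(CL^2)}=o(1).$$
Before time $L^{10}$, their expected number is $O(\log L)$ by the first-order bound. Any others require topic 1 to have fewer than $L^4$ plays at time $L^{10}$. That event has probability $O(L^{-9})$, so (11) bounds its contribution by $O(1)$. The matching lower bound is Lemma 1(a). ∎

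### A.3 Proof of Theorem 3

**Soundness.** Let all entries of $Q$ be at least $\kappa$. In this part, constants and the meaning of "large $k$" depend only on $\kappa$. Write $L=L_k$ and $\epsilon=t_k^{-1/5}$, and let $n_k$ count the plays of $i$ in stage $k$. We claim that, for large $k$ and $\Delta_i>C\epsilon$,
$$\mathbb E\big(n_k-CL^3(1+\Delta_i^{-2})\big)^+\le C/L.\tag{12}$$
The stage has at most $e^{2L}$ steps, so events of probability $Ce^{-L^2/C}$ are negligible. Overrides contribute at most $1/t_k$ in expectation, and probes contribute at most $L^2$. Two sources remain.

*Plays in Step 4.* At each step of a round after its first, each surviving pair is played with probability at least $\kappa/K$, given the history up to the preceding play. By Chernoff and Hoeffding bounds, outside a negligible event every completed round $j$ supplies at least $4^jL^3/C$ plays of each survivor and estimates its row within $2^{-j}/\sqrt L$.

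By Lemma 8, the gaps of the restricted problem are then estimated within $2^{-j}$. Inductively, no optimal pair is deleted, so the restricted gaps equal the true gaps. Pair $i$ is deleted once $2^{1-j}<\Delta_i$, after at most $CL^3(1+\Delta_i^{-2})$ plays.

*Plays of $i\in\hat\pi$ in Step 3.* Outside a negligible event, all rows with at least $\sqrt{t_k}$ plays are estimated within $\epsilon$. Lemma 8, restricted to $\hat\pi$, then gives $|\hat w|\le C$. Hence $|\hat w\cdot q_j-\hat b_j|\le C\epsilon$ for $j\in\hat\pi$.

Suppose that $\hat w\cdot q_j<\hat b_j$ for every $j\notin\hat\pi$. Identity (16) would show that every policy has true gain at most $\hat g+C\epsilon$, and that $\hat\pi$ has gain at least $\hat g-C\epsilon$. Applying (16) with the true Bellman solution would give $\kappa\Delta_i\le2C\epsilon$. The hypothesis of (12), with a large enough constant, excludes this.

So some $j\notin\hat\pi$ has $\hat w\cdot q_j\ge\hat b_j$. By (3) and Lemma 9,
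$$\mathrm{Ev}_j\le n\mathrm{KL}(S_{j,n}/n,q_j),$$
with the right side read as zero when $n=0$. Call $t$ *exceptional* if, for some pair and some $n$, this divergence reaches $\log(tL^2)+(D+2)\log(n+2)$. By the method of types, this has probability at most $C/(tL^2)$. The number $U$ of exceptional times in the stage thus satisfies $\mathbb EU\le C/L$.

Every nonexceptional visit to the state of $j$ triggers a probe. Step 3 therefore contains at most $L^2+U$ visits to that state. Outside a negligible event, for every $n\ge L^3$ the first $n$ steps of the stage visit each state at least $\kappa n/2$ times. Hence Step 3 lasts at most $L^3+2(L^2+U)/\kappa$ steps. This proves (12).

Stages with $\Delta_i\le Ct_k^{-1/5}$ end by time $(C/\Delta_i)^{10}$, since $t_{k+1}\le t_k^2$. Summing (12) over the other large stages proves soundness.

**Efficiency.** Fix a regular instance, on which constants may now depend. Take $\eta$ from Lemma 1(a), and set
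$$B_k=1+\sqrt{L_k}\,\max_i\sup_{n\ge\eta L_k}|M_{i,n}|/n.$$
Since $M_{i,n}/n$ is a reverse martingale, Doob's inequality bounds every moment of $B_k$ uniformly in $k$. Fix $\delta>0$ with $\sigma+2\delta<1$. Call stage $k$ *good* if:

- at time $t_k$, each inferior pair has at least $\eta L_k$ plays;
- at time $t_k$, each pair of $\pi$ has at least $\sqrt{t_k}$ plays and estimation error at most $t_k^{-1/5}$;
- $B_k\le L_k^\delta$, and the stage has no override.

Lemma 1(a) and the moment bounds give
$$\mathbb P(\text{stage }k\text{ is not good})=O(L_k^{-4}),\qquad\mathbb E|\hat Q(t_k)-Q|^2=O(1/L_k).\tag{13}$$
By (12), stages that are not good contribute $O(1)$ regret in total.

In a large good stage, $|\hat Q-Q|\le CB_k/\sqrt{L_k}$, so Step 1 succeeds with $\hat\pi=\pi$. The quantities $\hat w,\hat b_i$ depend only on the rows of $\pi$, so their errors are $O(t_k^{-1/5})$. Lemma 9 and Taylor's theorem give
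$$|\hat\ell_i-\ell_i|\le CB_k/\sqrt{L_k},\qquad \hat\ell_i\cdot q_i=f(q_i;\hat w,\hat b_i)+O(|\hat q_i-q_i|^2)=I_i+O(B_k^2/L_k).$$
Writing $S_{i,n}=nq_i+M_{i,n}$ and using (3), we obtain throughout Step 3
$$|\mathrm{Ev}_i-\ell_i\cdot S_{i,n}|\le Cr_kB_k^2\,n/L_k.$$
In particular, $\mathrm{Ev}_i\ge nI_i/2$. A probe therefore requires $n\le CL_k$, so Step 4 is never reached. A probe at time $t$ also requires
$$\ell_i\cdot S_{i,n}\le\log t+Cr_kB_k^2.$$

Let $t_m<T\le t_{m+1}$. For large $k\le m-2$, the right side is at most $4L_k\le\log T$. Every probe up to $T$ in a large good stage thus satisfies
$$\ell_i\cdot S_{i,n}\le\log T+Y,\qquad Y=Cr_m(B_{m-1}^2+B_m^2).$$
Distinct probes of $i$ in good stages have distinct $n$, and $\mathbb EY=O(r_m)$. Lemma 10 gives $\mathbb EN_i(T)\le\log T/I_i+O(r(\log T))$. This proves (a).

**Concealment.** By (2), the twins of $\theta$ form a compact set. Choose a closed ball $\mathcal U$ around $Q$ on which they are all regular with policy $\pi$.

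Let $\theta'$ be a twin, and put $\epsilon=|\theta-\theta'|$. The function $I_i(\theta,\cdot)-I_i(\theta',\cdot)$ vanishes at $Q$. By smoothness and compactness, its gradient on $\mathcal U$ is $O(\epsilon)$. Thus for $\hat Q\in\mathcal U$, the two values of $\hat I_i$ differ by at most $C\epsilon|\hat Q-Q|$. The two values of $\hat\ell_i$ differ by at most $C\epsilon$.

The affinity between $\phi^2$ and its translate by $u$ is
$$\int\phi(x)\phi(x-u)\,dx=1-\tfrac12\|\phi-\phi(\cdot-u)\|_2^2\ge1-C|u|^2.$$
The two conditional laws of $(F_i,G_i)_{i\notin\pi}$ in stage $j$ consequently have affinity at least
$$1-C\epsilon^2\gamma_j^2\big(1+L_j|\hat Q-Q|^2\big).$$

Let $P^{(k)}$ be the law obtained by using $\theta$ until $t_k$ and $\theta'$ afterwards. To compare it with $P_\theta$, include the variables $F_i,G_i$ in the trajectory. After $t_k$, stop if a stage starts with $\hat Q\notin\mathcal U$ or if Step 4 is reached. This stopping rule is the same for both laws. Before stopping, their conditional distributions differ only in Step 2.

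Under $P_\theta$, stopping has probability $O(L_k^{-4})$. Lemma 11 and (13) give, for large $k$ and $T\le t_{m+1}$,
$$\mathrm{TV}\big(P_\theta^T,(P^{(k)})^T\big)\le CL_k^{-4}+C\Big(\epsilon^2\sum_{j=k}^m\gamma_j^2\Big)^{1/3}.\tag{14}$$

If $J(\infty)<\infty$, then (14) shows that $P^{(k)}\to P_\theta$ in total variation. Overrides give every finite trajectory positive probability, and a stage depends on the past only through that trajectory. Hence $P^{(k)}\ll P_{\theta'}$, and so $P_\theta\ll P_{\theta'}$. Symmetry proves (b).

For (c), only countably many values of $\hat Q$ are possible. For each, the tests in Steps 1 and 4 are piecewise linear inequalities in $\theta$, so their results are locally constant outside a null set. The centers in Step 2 are continuous in $\theta$. For almost every $\theta$ and each fixed $k$, it follows that
$$\mathrm{TV}(P^{(k)},P_{\theta'})=\mathrm{TV}(P_\theta^{t_k},P_{\theta'}^{t_k})\to0\quad\text{as }\theta'\to\theta.$$
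Combine this with (14) for $\theta'=\theta_T$. Let $T\to\infty$ and then $k\to\infty$. ∎

### A.4 Proofs of Theorems 4 and 5

By Lemma 1(a), the estimate of $\pi$ is correct with probability tending to one. Since $\mathbb E|M_i(T)|^2\le C\mathbb EN_i(T)$, we also have $|\hat Q-Q|=O_P((\log T)^{-1/2})$. This is within both claimed rates. Formula (4) is locally Lipschitz and has bounded values. It therefore suffices to bound the error in $\Pi\ell_i$ for one $i\notin\pi$. We drop the index $i$.

Suppose $\log T_j\sim\tau_jL$ as $L\to\infty$, for finitely many distinct $\tau_j>0$. Equation (1) and the strong law give $N(T_j)/L\to\tau_j/I$ in probability. By Donsker's theorem and continuity of its limit,
$$\big(N(T_j)/L,\ M(T_j)/\sqrt L\big)_j\ \Rightarrow\ \big(\tau_j/I,\ \mathcal B(\tau_j/I)\big)_j.\tag{15}$$
Here $\mathcal B$ is a Brownian motion on $V$. Its covariance is nondegenerate because $q$ is strictly positive.

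**Proof of Theorem 4.** Apply (15) to the times in (5), with $L=\log T$. The limiting square matrix is almost surely invertible, since its determinant is a nonzero polynomial in Gaussian entries with a joint density. Thus the matrix on the left has inverse $O_P(1)$, and (5) has a unique solution with probability tending to one.

Put $e=\beta-\ell$. By (1),
$$\frac{N(T_j)}L\,(L\,e\cdot q)+\frac{M(T_j)}{\sqrt L}\cdot(\sqrt L\,\Pi e)=O_P(r(L)).$$
Inverting gives $|\Pi e|=O_P(r(L)/\sqrt L)$. ∎

**Proof of Theorem 5.** An $O_P$ bound at almost every $Q$ also holds under the joint law, by dominated convergence. If $\sigma<1/2$, then $J_m\asymp\gamma_m^2$ and Theorem 4 applies. If $J$ is bounded, the claim is trivial.

We may therefore assume $\sigma=1/2$ and $J_m\to\infty$. Then $r_k$ and $L_k/r_k$ grow geometrically. Also $\gamma_{k+1}/\gamma_k\to1$, so $\max_{k\le m}\gamma_k=o(\sqrt{J_m})$.

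Fix $Q$ for now, and put $M_k=M(t_k)$ and $\xi_k=(\ell\cdot S_k-L_k)/r_k$. Then $\mathbb E|\xi_k|=O(1)$ and $\mathbb E|M_k|^2=O(L_k)$. Since $\sum_kr_k/L_k<\infty$, we have $\ell\cdot S_k/L_k\to1$ almost surely. By the strong law, $N_k/L_k\to1/I$ almost surely.

Consequently, $\omega_k=N_kr_m/(N_mr_k)$ satisfies $\sum_{k\le m}\omega_k=O_P(1)$. Direct substitution gives
$$Z_k=M_k/r_k-\omega_kM_m/r_m,\qquad\Pi\ell\cdot Z_k-Y_k=\xi_k-\omega_k\xi_m.$$

*Bounding the gradient.* We have $|\rho'|\le1$ and $0<\rho''\le1$. Moreover, $\max_{k\le m}|M_k|/r_k=O_P(\sqrt{J_m})$, by summing second moments. Hence
$$\nabla\Phi(\Pi\ell)=\sum_{k\le m}\rho'(\xi_k)M_k/r_k+O_P(\sqrt{J_m}).$$

Replace $\xi_k$ by $\tilde\xi_k=(N_kf(S_k/N_k;w,b)-L_k)/r_k$, set to zero when Lemma 9 does not apply. By Taylor's theorem, term $k$ eventually changes by at most $C|M_k|^3/(N_kr_k^2)$. Almost surely, $|M_k|\le N_k^{0.6}$ eventually, so these changes are summable.

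Now let $Q$ be random. We treat each of the finitely many policies $\pi$ not containing $i$ separately. Define $(w,b)$ for every $Q$ by evaluating $\pi$. These are the correct values on the event that $\pi$ is optimal, and they do not involve the row $q=q_i$. Put
$$\psi_k=\rho'(\tilde\xi_k)\mathbf 1\{N_k\le AL_k\}.$$
Given the other rows, $\psi_k$ is a function of the trajectory up to $t_k$.

First suppose $Q$ is uniform, and condition on the other rows. Whatever the strategy, the posterior of $q$ at $t_k$ is a product of Dirichlet distributions. Its mean $\bar q_k$ and total variance $v_k$ satisfy
$$M_k=N_k(\bar q_k-q)+O(1),\qquad v_k\le C/(N_k+1).$$
For $j\le k$, conditioning on the trajectory up to $t_k$ gives
$$\big|\mathbb E[\psi_j\psi_kN_jN_k(\bar q_j-q)\cdot(\bar q_k-q)]\big|=\big|\mathbb E[\psi_j\psi_kN_jN_kv_k]\big|\le CAL_j.$$
Since $r_k$ grows geometrically,
$$\mathbb E\Big|\sum_{k\le m}\psi_kM_k/r_k\Big|^2\le C+CA\sum_{j\le k\le m}\frac{L_j}{r_jr_k}\le C+CAJ_m.$$

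The actual joint law is absolutely continuous with respect to the joint law for uniform $Q$. The sum is therefore $O_P(\sqrt{J_m})$ under the actual law too. On the event that $\pi$ is optimal, the probability that $N_k>AL_k$ for some $k$ tends to zero as $A\to\infty$. We conclude that $\nabla\Phi(\Pi\ell)=O_P(\sqrt{J_m})$ under the joint law.

*Bounding the curvature.* Fix $Q$ again, and let $\epsilon>0$. Call $k$ *informative* if, for $j=k,\dots,k+d-1$,
$$|\xi_j|\le H,\qquad|M_j|\le H\sqrt{L_j},\qquad\text{and}\qquad\sum_{j=k}^{k+d-1}\frac{(u\cdot M_j)^2}{L_j}\ge\frac{|u|^2}H\quad\text{for all }u\in V.$$
By (1) and (15), we can choose $H$ so that every large $k$ is informative with probability at least $1-\epsilon$. Markov's inequality shows that, with probability $1-2\epsilon-o(1)$, the informative indices $k\le m-d+1$ have total weight $\sum\gamma_k^2\ge J_m/3$.

Let $\mathcal J$ be the union of their blocks. Each index belongs to at most $d$ blocks, and weights within a block are comparable. Also, $\sum_k|Z_k-M_k/r_k|=O_P(\gamma_m)=o_P(\sqrt{J_m})$. After enlarging $H$, with probability $1-3\epsilon-o(1)$ we therefore have
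$$\sum_{j\in\mathcal J}(u\cdot Z_j)^2\ge\frac{J_m|u|^2}{CH}\quad(u\in V),\qquad\max_{j\in\mathcal J}|\xi_j-\omega_j\xi_m|\le2H.$$
In addition, $\max_{j\in\mathcal J}|Z_j|=o_P(\sqrt{J_m})$.

We finish with the usual convexity argument [16]. Fix $R>0$. Use $\rho''\ge\rho''(2H+1)$ on $[-2H-1,2H+1]$ for terms in $\mathcal J$, and convexity for the others. With probability $1-3\epsilon-o(1)$, simultaneously for all $|u|=R/\sqrt{J_m}$,
$$\Phi(\Pi\ell+u)-\Phi(\Pi\ell)\ge\alpha R^2-R\,|\nabla\Phi(\Pi\ell)|/\sqrt{J_m}.$$
Here $\alpha>0$ depends on $Q$ and $\epsilon$, but not on $R$. When the right side is positive, all minimizers lie inside this sphere. Hence, for each $R'$,
$$\lim_{R\to\infty}\limsup_m\ \mathbb P_Q\Big(|\beta-\Pi\ell|>R/\sqrt{J_m},\ |\nabla\Phi(\Pi\ell)|\le R'\sqrt{J_m}\Big)=0.$$
Integrate over $Q$, and let $R'\to\infty$ using the gradient bound. ∎

### A.5 Proof of Theorem 6

Part (a) follows from Theorem 5 by conditioning on $\theta$.

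For (b), suppose an estimator has error $o_P(J(T)^{-1/2})$. Its error is then $o_P(\delta_T)$ for some deterministic $\delta_T=o(J(T)^{-1/2})$.

In the coordinates (2), rotate $w/|w|$ through the angle $\delta_T$ in a fixed plane of $V$. This gives a twin $\theta_T$ with $|\theta_T-\theta|\asymp\delta_T$ at almost every instance. Rotations act continuously on $L^1$, so the law of $(\theta_T,Q)$ converges in total variation to that of $(\theta,Q)$.

On a trajectory generated by $\theta_T$, the estimator is therefore within $o_P(\delta_T)$ of $\theta_T$. By Theorem 3(c) and dominated convergence, it is also within $o_P(\delta_T)$ of $\theta_T$ on a trajectory generated by $\theta$. On that trajectory it is within $o_P(\delta_T)$ of $\theta$ as well, a contradiction. ∎

### A.6 Auxiliary lemmas

**Lemma 8.** *Suppose the rows of the allowed pairs have entries at least $\kappa$, with at least one pair allowed per state. The normalized Bellman solution is unique, bounded and Lipschitz in $(\theta,Q)$, with constants depending only on $\kappa$. Moreover, let $(g,h)$ be arbitrary, and define $w,b$ from them. A policy $\pi$ with stationary distribution $\mu$ and gain $g^\pi$ satisfies $\mu(s)\ge\kappa$ and*
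$$g^\pi-g=\sum_s\mu(s)\big(w\cdot q_{s,\pi(s)}-b_{s,\pi(s)}\big).\tag{16}$$

*Proof.* Any two transition rows share mass at least $\kappa$, so the Bellman operator contracts the span seminorm by $1-\kappa$ [17, Section 6.6]. The first claims follow from the contraction principle. In (16), the terms involving $h$ cancel by stationarity. ∎

**Lemma 9.** *Let $q\in\mathcal P$, $w\in V$ and $w\cdot q<b<\max_Xw\cdot X$. The minimizer $p$ defining $f(q;w,b)$ is unique and smooth in $(q,w,b)$. It satisfies $w\cdot p=b$ and $\Pi(q/p)=-\lambda w$, where $\lambda=\partial_bf>0$. The gradient of $f$ in $q$ is $\Pi\ell$, where $\ell=\log(q/p)$. As $b$ ranges over its interval, $f$ ranges over $(0,\infty)$. Finally, for $q'$ in the closure of $\mathcal P$ and $p'\in\mathcal P$,*
$$\mathrm{KL}(q',p')\ge\ell\cdot q'+\lambda(w\cdot p'-b).$$

*Proof.* The objective has positive definite Hessian in $p$ and diverges at the boundary. Its unconstrained minimizer $q$ is infeasible, so the constraint is active. The optimality conditions are $q_j/p_j=\nu_v-\lambda w_j$ for $j$ in block $v$, with $\lambda>0$.

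The implicit function and envelope theorems give smoothness and the derivatives. At the two ends of the interval for $b$, the minimizer approaches $q$ and the boundary, respectively. This gives the range.

Using $x\log(x/y)\ge x-y$,
$$\mathrm{KL}(q',p')-\ell\cdot q'\ge\sum_jq'_j-\sum_jp'_j\frac{q_j}{p_j}=\sum_j(p_j-p'_j)\frac{q_j}{p_j}=\lambda(w\cdot p'-b).\qquad∎$$

**Lemma 10.** *Let $\Lambda_n$ be a random walk from zero with i.i.d. steps bounded by $C_0$ and mean $I\ge I_0>0$. For $x\ge0$ and any random variable $Y\ge0$, possibly dependent on the walk,*
$$\mathbb E\#\{n\ge0:\Lambda_n\le x+Y\}\le x/I+C(1+\mathbb EY),$$
*where $C$ depends only on $C_0$ and $I_0$.*

*Proof.* Let $\tau$ be the first passage time above $x$. Wald's identity gives $\mathbb E\tau\le(x+C_0)/I$. Put $H=\sup_{j\ge0}(jI/2-\Lambda_{\tau+j}+\Lambda_\tau)$. The strong Markov property and Hoeffding's inequality give $\mathbb EH\le C$. The count is at most $\tau+1+2(Y+H)/I$. ∎

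**Lemma 11.** *Let $P,P'$ be laws of a random sequence, with a common stopping rule. Suppose that, before stopping, their $n$th conditional distributions have Hellinger affinity at least $1-\eta_n$, where $\eta_n\ge0$ depends on the past. Put $\eta_n=0$ after stopping. Then*
$$\mathrm{TV}(P,P')\le P(\text{stop})+3\Big(\mathbb E_P\sum_n\eta_n\Big)^{1/3}.$$

*Proof.* It suffices to consider finite sequences. Let $A=\mathbb E_P\sum_n\eta_n$, and assume $A<1$, since otherwise the claim is trivial. Fix $x\in(0,1)$. Stop also before any step that would make $\sum\eta_n$ exceed $x$. This extra stop has $P$-probability at most $A/x$.

By backward induction, the two stopped continuations from a history with remaining allowance $y$ have affinity at least $1-y$, since $(1-\eta)(1-y+\eta)\ge1-y$ for $0\le\eta\le y$. The stopped laws are therefore within $\sqrt{2x}$ in total variation.

For every event $E$, splitting according to whether a stop occurs gives
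$$P(E)\le P'(E)+\sqrt{2x}+P(\text{stop})+A/x.$$
Take $x=A^{2/3}$, or let $x\downarrow0$ if $A=0$. ∎
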